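# Weak bilevel programming problems on unbounded polyhedra: existence of solutions and an exact penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak bilevel programs with polyhedral constraints and a linear or jointly convex quadratic lower level. The leader's objective may combine a cubic polynomial in the leader's variables, a bilinear term, a concave quadratic in the follower's variables, and a Lipschitz function of linear forms that stay bounded on the follower's reactions. Without compactness of the leader's set or coercivity, we prove that a finite optimal value is attained and that a duality gap penalty is exact. A square-root term is added to the penalty when the follower is quadratic. If the follower's feasible sets are uniformly bounded, the result covers every quadratic leader's objective, with a penalty parameter of polynomial bit length for rational data. Under the same boundedness assumption, we determine exactly which types of monomials can be allowed in the objective.

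*Keywords:* Bilevel programming; Pessimistic formulation; Frank–Wolfe theorem; Penalty methods

## 1. Introduction

The subject of this paper is the weak bilevel programming problem

$$(S):\qquad \operatorname*{Min}_{x\in X_0}\ v(x),\qquad v(x)=\sup_{y\in\mathcal M(x)}F(x,y),$$

in which $\mathcal M(x)$ denotes the solution set of

$$\mathcal P(x):\qquad \operatorname*{Min}_{y\in Y(x)}\ f(x,y)=d_2^Ty+\tfrac12\|Gy-Hx\|^2 .$$

Here $X\subset\mathbb R^n$ and

$$Y(x)=\{y\in\mathbb R^m\mid Ax+By\le b\},\qquad X_0=\{x\in X\mid \mathcal M(x)\neq\emptyset\}.$$

Sign constraints, if any, are included in $X$ and $Y(x)$. The matrices $G$ and $H$ have $\ell$ rows, and $\ell=0$ is the case of a linear follower. The leader announces $x$, the follower answers with a point of $\mathcal M(x)$, and the leader evaluates $x$ by the least favourable answer.

Aboussoror and Mansouri [1] treated linear $F$ and $f$, under the assumptions

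- $(H_1)$ the sets $Y(x)$, $x\in X$, are nonempty and lie in one compact set $Z$;
- $(H_2)$ $X$ is a polytope.

Adapting the duality gap penalty of Anandalingam and White [3], they showed that for a large penalty parameter the solutions of a penalized problem solve $(S)$ [1, Theorem 3.3]. Further methods for linear objectives are given in [9,22], and a class of nonlinear problems is studied in [2]. For nonlinear $F$, existence is usually derived from compactness and the lower semicontinuity of $v$; see [15,17] and, for a linear follower, [18, Theorem 2.3.2].

For one-level problems, compactness can often be dropped. A polynomial that is bounded below on a polyhedron attains its infimum if it is quadratic (Frank and Wolfe [10]), cubic [4,13], or convex [6]. Kummer extended the quadratic case to sums of a compact set and a polyhedral cone (see [13]). Luo and Zhang [16] allowed one convex quadratic constraint, and Lee, Li and Pham [14] recently allowed one convex polynomial constraint.

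When $F$ is quadratic and concave in $y$, the function $v$ is quadratic on each of finitely many polyhedra, and the Frank–Wolfe theorem applies. Without concavity this argument breaks down. The function $v$ may then be a maximum of several quadratics, and such a maximum need not attain its infimum.

We prove existence and exactness of the penalty in this situation too. The main result, Theorem 3.3, assumes a finite optimal value and the conditions $(A_1)$–$(A_3)$ of Section 2. It has the following consequences when $X$ is any finite union of polyhedra.

- Under $(H_1)$, it applies to every quadratic $F$, with no convexity or concavity. More generally, it applies to $F=g(x)+y^TCx+r(y)$ with $g$ cubic and $r$ Lipschitz on $Z$.
- Under $(H_1)$, if $F$ is quadratic and the data are rational, an exact penalty parameter of polynomial bit length is available (Corollary 3.1).
- Assumption $(H_1)$ can be dropped as well when $F$ is quadratic and concave in $y$.

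We also show that, under $(H_1)$, no further type of monomial can be allowed in $F$ (Theorem 4.1). To our knowledge, the existence result is new for unbounded $X$ and nonconcave $F(x,\cdot)$, even for quadratic $F$ and a linear follower. Its key step is Theorem 3.1, which writes $v$, on finitely many lifted polyhedra, as a polynomial plus a function of bounded affine forms.

Section 2 contains the assumptions and the penalized problem. The main results are proved in Section 3, and Section 4 examines the sharpness of the assumptions.

## 2. The exact penalty method

We write $\|\cdot\|$ for the Euclidean norm. A polynomial is called *admissible* if it has degree at most three, or if it is the sum of a convex polynomial and a polynomial of degree at most two. Let

$$\mathcal G=\{(x,y)\mid x\in X_0,\ y\in\mathcal M(x)\}.$$

Our assumptions are as follows.

$(A_1)$ The set $X$ is a finite union of polyhedra.

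$(A_2)$ The leader's objective is $F(x,y)=F_0(x,y)+h(Ex,Py)$, where $E,P$ are matrices and

$$F_0(x,y)=g(x)+(d_1+Cx)^Ty-\tfrac12y^TQy,$$

with $g$ admissible and $Q$ symmetric positive semidefinite.

$(A_3)$ The map $(x,y)\mapsto(Ex,Py)$ is bounded on $\mathcal G$. The function $h$ is defined on $U\times W$, where $U=E(X_0)$ and $W=\bigcup_{x\in X_0}P(Y(x))$. Each $h(\cdot,w)$ is bounded and lower semicontinuous on $U$, and for some $L\ge0$,

$$|h(s,w)-h(s,w')|\le L\|w-w'\|_1\qquad (s\in U,\ w,w'\in W).$$

It follows from $(A_3)$ that $h(Ex,Py)$ is bounded on $\mathcal G$.

**Remark 2.1.** Three cases explain the role of $E$ and $P$.

1. Under $(H_1)$, the choice $E=0$, $P=I$, $Q=0$ gives all objectives $g(x)+y^TCx+r(y)$ with $g$ admissible and $r$ Lipschitz on $Z$.
2. The choice $E=0$, $P=0$, $h=0$ requires no boundedness at all.
3. Under $(H_1)$ and $(H_2)$, the choice $E=I$, $P=I$, $F_0=0$ gives every bounded $F$ that is lower semicontinuous in $x$ and uniformly Lipschitz in $y$. The optimal value is then finite. This case contains the setting of [1].

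For $x\in X_0$ and $y\in Y(x)$, put

$$\pi(x,y)=f(x,y)-\min_{y'\in Y(x)}f(x,y').$$

Let $\psi(t)=t$ if $\ell=0$, and $\psi(t)=t+\sqrt t$ if $\ell\ge1$. For $k\ge0$, the penalized problem is

$$(S_k):\qquad \operatorname*{Min}_{x\in X_0}\ v_k(x),\qquad v_k(x)=\sup_{y\in Y(x)}\big[F(x,y)-k\,\psi(\pi(x,y))\big].$$

Since $\pi$ vanishes on $\mathcal G$,

$$v(x)\le v_k(x)\qquad(x\in X_0,\ k\ge0).\tag{2.1}$$

**Remark 2.2.** By linear programming duality, for $\ell=0$ the number $\pi(x,y)$ is the least duality gap between $y$ and a dual feasible point. For linear $F$ and $f$, therefore, $(S_k)$ is the penalized problem of [1]. Square roots of gap functions are a known device for nonlinear lower levels; see [12,21].

## 3. Preliminaries and main results

Assumptions $(A_1)$–$(A_3)$ are in force throughout this section. We use the following form of Hoffman's error bound [11]; the estimate of the constant follows from [19, Theorem 10.5].

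**Proposition 3.1.** *For every matrix $V$ there is a constant $\eta$ such that*

$$\operatorname{dist}\big(\xi,\{\xi'\mid V\xi'\le\omega\}\big)\le\eta\,\|(V\xi-\omega)_+\|_1$$

*for all $\xi$ and all real $\omega$ for which the system is solvable. If $V$ is rational with encoding length $N$, one can take $\eta\le2^{\operatorname{poly}(N)}$.*

Write $y^TQy=\sum_i\delta_i(Dy)_i^2$, with a matrix $D$ and numbers $\delta_i>0$, and set

$$\Gamma=\begin{pmatrix}d_2^T\\ G\end{pmatrix},\qquad \Lambda=\begin{pmatrix}B\\ \Gamma\\ D\\ P\end{pmatrix}.$$

For $d,e\in\mathbb R^m$, we write $e\preceq d$ if each component of $\Lambda e$ lies between $0$ and the corresponding component of $\Lambda d$. Note that $e\preceq d$ implies $d-e\preceq d$. Sign-compatible corrections of this kind are standard in proximity theory for linear programs [8].

**Lemma 3.1.** *There is a constant $\kappa$ with the following property. For every $d$ and every set $J$ of row indices of $\Lambda$, there exists $e\preceq d$ such that*

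$$(\Lambda e)_J=0,\qquad \|\Lambda(d-e)\|_1\le\kappa\|(\Lambda d)_J\|_1 .$$

**Proof.** The conditions $e\preceq d$ and $(\Lambda e)_J=0$ form a system of inequalities in $e$ whose matrix consists of $\Lambda$ and $-\Lambda$. This matrix does not depend on $d$ or $J$. The system is solved by $0$, and its total violation at $d$ is $\|(\Lambda d)_J\|_1$. Proposition 3.1 gives the result. $\square$

For $\sigma,\lambda\ge0$, define

$$\mathcal D(\sigma)=\{d\mid Bd\le\sigma,\ \Gamma d=0\},\qquad q_\lambda(d)=\lambda^TBd-\tfrac12d^TQd .$$

Suppose that $\lambda^T\sigma=0$ and $Bd\le\sigma$. Then $(Bd)_i\le0$ whenever $\lambda_i>0$, and a term by term comparison gives

$$e\preceq d\quad\Longrightarrow\quad Be\le\sigma\ \text{ and }\ q_\lambda(d)\le q_\lambda(e)\le0.\tag{3.1}$$

Let $\mathcal K$ be the set of all $\xi=(x,y,z,\lambda,\mu)$ that satisfy, with $\sigma=b-Ax-By$,

$$x\in X,\quad \sigma\ge0,\quad z\ge0,\quad z^T\sigma=0,\quad d_2+G^T(Gy-Hx)+B^Tz=0,\tag{3.2}$$

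$$\lambda\ge0,\quad\lambda^T\sigma=0,\quad d_1+Cx-Qy=B^T\lambda+\Gamma^T\mu.\tag{3.3}$$

The system (3.2) consists of $x\in X$ and the Karush–Kuhn–Tucker conditions of $\mathcal P(x)$. It is solvable in $z$ exactly when $(x,y)\in\mathcal G$.

**Lemma 3.2.**

*(1) Let $(x,y)\in\mathcal G$ and $\gamma(x,y)=1+\sqrt2\,(\sqrt\ell+\|Gy-Hx\|)$. Then $\mathcal M(x)=y+\mathcal D(\sigma)$, and*

$$\|\Gamma d\|_1\le\gamma(x,y)\,\psi(\pi(x,y+d))\qquad\text{whenever } y+d\in Y(x).$$

*(2) If $\xi\in\mathcal K$ and $y+d\in Y(x)$, then*

$$F(x,y+d)=F_0(x,y)+q_\lambda(d)+\mu^T\Gamma d+h(Ex,Py+Pd).\tag{3.4}$$

*(3) The projection of $\mathcal K$ on the $x$-space is $\{x\in X_0\mid v(x)<+\infty\}$.*

**Proof.** (1) Let $y+d\in Y(x)$ and $\pi=\pi(x,y+d)$. Then

$$\pi=\big[d_2^Td+(Gy-Hx)^TGd\big]+\tfrac12\|Gd\|^2,$$

and the bracket is nonnegative because $y$ solves $\mathcal P(x)$. Hence $\pi=0$ if and only if $\Gamma d=0$. Moreover,

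$$\|Gd\|\le\sqrt{2\pi},\qquad |d_2^Td|\le\pi+\|Gy-Hx\|\sqrt{2\pi}.$$

Together with $\|Gd\|_1\le\sqrt\ell\,\|Gd\|$, this gives the estimate.

(2) Expand $F_0(x,\cdot)$ at $y$ and use (3.3).

(3) If $\xi\in\mathcal K$, then $v(x)<+\infty$ by (1), (3.1), (3.4) and the boundedness of $h(Ex,Py)$ on $\mathcal G$. Conversely, let $x\in X_0$ and $v(x)<+\infty$. The quadratic $F_0(x,\cdot)$ is bounded above on the nonempty polyhedron $\mathcal M(x)$, so it has a maximizer $y$ there [10]. By (1),

$$\mathcal M(x)=\{y'\in Y(x)\mid\Gamma y'=\Gamma y\}.$$

The optimality conditions at $y$ therefore give (3.3), and $y\in\mathcal M(x)$ gives (3.2). $\square$

By Lemma 3.2, every $\xi\in\mathcal K$ satisfies $v(x)=F_0(x,y)+\Theta(Ex,Py,\sigma,\lambda)$, where

$$\Theta(s,w,\sigma,\lambda)=\sup_{d\in\mathcal D(\sigma)}\big[q_\lambda(d)+h(s,w+Pd)\big].$$

The slacks $\sigma$ and the multipliers $\lambda$ may be unbounded on $\mathcal K$. The next theorem shows that both can be truncated at a fixed level without changing $\Theta$. Put

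$$\Delta=\sup\{\|P(y-y')\|_1\mid x\in X_0,\ y,y'\in\mathcal M(x)\},\qquad R=\kappa\max\{\Delta,L\}.$$

Let $\bar\sigma_i=\min\{\sigma_i,R\}$ and $\bar\lambda_i=\min\{\lambda_i,R\}$, and define

$$\tau(\xi)=(Ex,Py,\bar\sigma,\bar\lambda).$$

**Theorem 3.1.** *The set $\mathcal K$ is a finite union of polyhedra, on each of which $\tau$ is affine and bounded. The function $\Theta$ is bounded and lower semicontinuous on $\tau(\mathcal K)$, and*

$$v(x)=F_0(x,y)+\Theta(\tau(\xi))\qquad\text{for all }\xi\in\mathcal K.\tag{3.5}$$

**Proof.** Choose one of the polyhedra that form $X$. For each $i$, choose one of the equations $z_i=0$ and $\sigma_i=0$, and one of the four conditions

$$\sigma_i=0,\ \lambda_i\le R;\qquad \sigma_i=0,\ \lambda_i\ge R;\qquad \lambda_i=0,\ \sigma_i\le R;\qquad \lambda_i=0,\ \sigma_i\ge R .$$

Each choice cuts out of $\mathcal K$ a polyhedron on which $\tau$ is affine, and these polyhedra cover $\mathcal K$. The map $\tau$ is bounded by $(A_3)$.

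To prove (3.5), fix $\xi\in\mathcal K$ and put $s=Ex$, $w=Py$. We must show that

$$\Theta(s,w,\sigma,\lambda)=\Theta(s,w,\bar\sigma,\bar\lambda).$$

Let $d\in\mathcal D(\sigma)$. Apply Lemma 3.1 with $J$ the rows of $P$, and subtract the resulting vector from $d$. We obtain $e\preceq d$ with

$$Pe=Pd,\qquad \|\Lambda e\|_1\le\kappa\|Pd\|_1\le\kappa\Delta\le R.$$

Since $\Gamma d=0$, also $\Gamma e=0$. By (3.1), $Be\le\sigma$, so $e\in\mathcal D(\bar\sigma)$. Furthermore $q_\lambda(d)\le q_\lambda(e)\le q_{\bar\lambda}(e)$, and the term in $h$ is unchanged. This proves the inequality "$\le$".

Now let $d\in\mathcal D(\bar\sigma)\subset\mathcal D(\sigma)$. Put $J=\{i\mid\lambda_i>R\}$ and $t=\|(Bd)_J\|_1$. Lemma 3.1 gives $e\preceq d$ with $(Be)_J=0$ and $\|P(d-e)\|_1\le\kappa t$. As before, $e\in\mathcal D(\sigma)$. Let $\lambda'$ be obtained from $\lambda$ by setting the components in $J$ to zero. Using (3.1) for $\lambda'$, and $(Bd)_J\le0$, we get

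$$q_\lambda(e)=q_{\lambda'}(e)\ge q_{\lambda'}(d)=q_{\bar\lambda}(d)+Rt .$$

On the other hand,

$$h(s,w+Pe)\ge h(s,w+Pd)-L\kappa t\ge h(s,w+Pd)-Rt .$$

Adding these two inequalities proves "$\ge$".

On $\mathcal D(\bar\sigma)$ we have $q_{\bar\lambda}\le0=q_{\bar\lambda}(0)$. Thus $|\Theta|$ is bounded on $\tau(\mathcal K)$ by the supremum of $|h(Ex,Py)|$ over $\mathcal G$.

Finally, let $(s^j,w^j,\bar\sigma^j,\bar\lambda^j)\to(s,w,\bar\sigma,\bar\lambda)$ in $\tau(\mathcal K)$, and let $d\in\mathcal D(\bar\sigma)$. Each $\mathcal D(\bar\sigma^j)$ contains $0$, so Proposition 3.1 gives $d^j\in\mathcal D(\bar\sigma^j)$ with $d^j\to d$. The points $w^j+Pd^j$ and $w+Pd$ belong to $W$. By $(A_3)$,

$$\liminf_j\big[q_{\bar\lambda^j}(d^j)+h(s^j,w^j+Pd^j)\big]\ge q_{\bar\lambda}(d)+h(s,w+Pd).$$

Taking the supremum over $d$ proves lower semicontinuity. $\square$

The known attainment theorems for polynomials do not apply directly to (3.5), because of the term $\Theta$. We use instead a retraction property of the kind studied in [5]. The facts on convex polynomials in Step 1 below are known [6], [14, Section 2], and the projection in Step 2 has a counterpart in [14, Lemma 4.2]. We include the full argument.

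**Lemma 3.3.** *Let $p$ be an admissible polynomial that is bounded below on a polyhedron $\Pi$. Let $\xi^j\in\Pi$ satisfy*

$$\sup_jp(\xi^j)<+\infty,\qquad\|\xi^j\|\to\infty,\qquad \xi^j/\|\xi^j\|\to u.$$

*Then $u$ is a recession direction of $\Pi$ and, for all large $j$, we have $\xi^j-u\in\Pi$ and $p(\xi^j-u)\le p(\xi^j)$.*

**Proof.** The first assertion follows by dividing the inequalities that define $\Pi$ by $\|\xi^j\|$. Below, $K,K_1,K_2,\dots$ are positive constants.

*Step 1.* We show that

$$p(\xi+tu)=p(\xi)+t\beta(\xi)+t^2\alpha(\xi),\tag{3.6}$$

where $\alpha$ is affine and $\deg\beta\le2$, and where $\beta$ is affine if $\deg p>3$.

If $\deg p\le3$, the coefficient of $t^3$ is the value at $u$ of the cubic part of $p$. This value is $\lim p(\xi^j)/\|\xi^j\|^3=0$, and (3.6) follows.

Otherwise $p$ is the sum of a quadratic and a convex polynomial $\rho$. We may assume $\rho(0)=0$ and $\nabla\rho(0)=0$, so that $\rho\ge0$. For $t\in[0,1]$,

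$$0\le\rho(t\xi^j)\le\rho(\xi^j)=O(\|\xi^j\|^2).$$

All norms on univariate polynomials of bounded degree are equivalent. Hence each homogeneous component of $\rho$ satisfies $\rho_i(\xi^j)=O(\|\xi^j\|^2)$, and so $\rho_i(u)=0$ for $i\ge3$. By convexity, for all $\xi$ and all real $t$,

$$0\le\rho(\xi+tu)\le\tfrac12\rho(2\xi)+2t^2\rho_2(u).$$

Thus $\rho(\xi+tu)$ has degree at most two in $t$. Its coefficient of $t^2$ is a bounded polynomial in $\xi$, hence a constant. If $\beta_\rho$ is its coefficient of $t$, then $\rho+t\beta_\rho$ is convex for every real $t$, so $\beta_\rho$ is affine. This proves (3.6).

*Step 2.* Since $p$ is bounded below on rays, $\alpha\ge0$ on $\Pi$. We show that

$$\beta(\xi)\ge-K(1+\|\xi\|)\,\alpha(\xi)\qquad(\xi\in\Pi).\tag{3.7}$$

Let $\alpha_0=\min_\Pi\alpha$ and $\Pi_0=\{\zeta\in\Pi\mid\alpha(\zeta)=\alpha_0\}$. We first claim that

$$\beta(\zeta)\ge-K_1(1+\|\zeta\|)\,\alpha_0\qquad(\zeta\in\Pi_0).\tag{3.8}$$

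If $\alpha_0=0$, this follows from (3.6) and boundedness below. If $\alpha_0>0$ and $\beta$ is affine, it is clear.

There remains the case $\alpha_0>0$, $\deg p\le3$. Let $\beta_2$ be the quadratic part of $\beta$, let $w$ be a recession direction of $\Pi_0$, and fix $\zeta\in\Pi_0$. For $\varepsilon>0$, as $t\to+\infty$,

$$p(\zeta+tw+\varepsilon t^2u)=\big(\varepsilon\beta_2(w)+\varepsilon^2\alpha_0\big)t^4+O(t^3).$$

These points lie in $\Pi$, so the leading coefficient is nonnegative. Letting $\varepsilon\downarrow0$ gives $\beta_2(w)\ge0$. Every $\zeta\in\Pi_0$ can be written as $\zeta'+w$, with $\zeta'$ in a fixed polytope and $w$ a recession direction of $\Pi_0$. Therefore

$$\beta(\zeta)\ge\beta(\zeta')+\nabla\beta(\zeta')^Tw,$$

which gives (3.8).

Now let $\xi\in\Pi$, and let $\zeta$ be its nearest point in $\Pi_0$. Projection is nonexpansive, so $\|\zeta\|\le K_2(1+\|\xi\|)$. Proposition 3.1 gives $\|\xi-\zeta\|\le K_3(\alpha(\xi)-\alpha_0)$. As $\deg\beta\le2$,

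$$\beta(\xi)\ge\beta(\zeta)-K_4(1+\|\xi\|)(\alpha(\xi)-\alpha_0).$$

With (3.8), this proves (3.7).

*Step 3.* Choose $\varepsilon\in(0,1)$ with $K\varepsilon<2(1-\varepsilon)$, and put

$$t_j=(1-\varepsilon)\|\xi^j\|,\qquad \zeta^j=\xi^j-t_ju.$$

Then $\zeta^j/\|\xi^j\|\to\varepsilon u$. Let $a^T\xi\le a_0$ be a constraint of $\Pi$. If $a^Tu=0$, it holds at $\zeta^j$. If $a^Tu<0$, then $a^T\zeta^j\to-\infty$. So, for large $j$, both $\zeta^j$ and $\xi^j-u=\zeta^j+(t_j-1)u$ belong to $\Pi$. By (3.6) and (3.7),

$$p(\xi^j)-p(\xi^j-u)=\beta(\zeta^j)+(2t_j-1)\alpha(\zeta^j)\ge\alpha(\zeta^j)\big[2t_j-1-K(1+\|\zeta^j\|)\big].$$

The bracket is positive for large $j$, by the choice of $\varepsilon$. $\square$

**Theorem 3.2.** *Suppose that $(A_1)$–$(A_3)$ hold and that $v^*=\inf_{X_0}v$ is finite. Then $(S)$ has a solution.*

**Proof.** Let $\Pi$ be one of the nonempty polyhedra of Theorem 3.1. Put $p(\xi)=F_0(x,y)$ and $\Phi=p+\Theta\circ\tau$. By Lemma 3.2(3) and (3.5), it suffices to show that $\Phi$ attains its infimum on each such $\Pi$.

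The polynomial $p$ is admissible. It is bounded below on $\Pi$, because $\Phi\ge v^*$ and $\Theta$ is bounded. Since $\Phi$ is lower semicontinuous, the function $\Phi(\xi)+\|\xi\|^2/j$ has a minimizer $\xi^j$ on $\Pi$ for every $j\ge1$. Then

$$\Phi(\xi^j)\le\Phi(\xi)+\|\xi\|^2/j\qquad(\xi\in\Pi).$$

Hence $p(\xi^j)$ is bounded above, and every cluster point of $(\xi^j)$ minimizes $\Phi$ on $\Pi$.

Suppose that there is no cluster point. Along a subsequence, $\|\xi^j\|\to\infty$ and $\xi^j/\|\xi^j\|\to u$. By Lemma 3.3, for large $j$ we have $\xi^j-u\in\Pi$ and $p(\xi^j-u)\le p(\xi^j)$. The map $\tau$ is affine and bounded on $\Pi$, so it is constant along the recession direction $u$. Thus $\Phi(\xi^j-u)\le\Phi(\xi^j)$. Also,

$$\|\xi^j-u\|^2=\|\xi^j\|^2-2u^T\xi^j+1<\|\xi^j\|^2$$

for large $j$. This contradicts the choice of $\xi^j$. $\square$

We turn to the penalty. In general no single $k$ gives $v_k=v$ on all of $X_0$ (Example 4.4). Because of (2.1), however, equality at one solution is enough.

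**Lemma 3.4.** *Let $\xi\in\mathcal K$ and $k(\xi)=\gamma(x,y)\,(\|\mu\|_\infty+\kappa L)$. Then $v_k(x)=v(x)$ for all $k\ge k(\xi)$.*

**Proof.** Let $y+d\in Y(x)$. Lemma 3.1, applied to the rows of $\Gamma$, gives $e\preceq d$ with $\Gamma e=0$ and $\|P(d-e)\|_1\le\kappa\|\Gamma d\|_1$. By (3.1), $y+e\in\mathcal M(x)$ and $q_\lambda(d)\le q_\lambda(e)$. From (3.4) and Lemma 3.2(1),

$$F(x,y+d)\le F(x,y+e)+(\|\mu\|_\infty+\kappa L)\|\Gamma d\|_1\le v(x)+k(\xi)\,\psi(\pi(x,y+d)).$$

So $v_k(x)\le v(x)$ for $k\ge k(\xi)$. The reverse inequality is (2.1). $\square$

We can now state the main theorem.

**Theorem 3.3.** *Suppose that $(A_1)$–$(A_3)$ hold and that $v^*=\inf_{X_0}v$ is finite. Then $(S)$ has a solution, and there is $k^*\ge0$ such that, for every $k\ge k^*$,*

1. *$(S_k)$ has a solution, and its optimal value is $v^*$;*
2. *every solution of $(S_k)$ solves $(S)$.*

*Conversely, each solution of $(S)$ solves $(S_k)$ for all $k$ above a threshold that may depend on this solution.*

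**Proof.** Theorem 3.2 gives a solution of $(S)$. Let $x^*$ be any solution, let $\xi^*\in\mathcal K$ project onto $x^*$, and put $k^*=k(\xi^*)$. For $k\ge k^*$, Lemma 3.4 and (2.1) give

$$v_k(x^*)=v^*\le v(x)\le v_k(x)\qquad(x\in X_0).$$

This proves (1) and the last assertion. If $x_k$ solves $(S_k)$, then $v(x_k)\le v_k(x_k)=v^*$, which proves (2). $\square$

**Remark 3.1.** In [1], the solutions of $(S_k)$ are taken among the vertices of $X$. Such solutions need not exist. Take $X=[0,2]$, $Y(x)=[\,|x-1|,1]$ and $F=f=y$. Then $v_k(x)=|x-1|$ for $k\ge1$, and the only solution is $x=1$. Theorem 3.3 concerns all solutions of $(S_k)$, and its proof uses no result of [1].

The next theorem bounds $k^*$ in terms of the data. Its proof uses the argument behind Vavasis' bound for quadratic programs [20]. For linear bilevel programs, constants of polynomial size were obtained by Buchheim [7].

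**Theorem 3.4.** *In addition to the assumptions of Theorem 3.3, suppose that $\deg g\le2$. Suppose also that all data other than $h$, including the inequalities that describe $X$, are rational with total encoding length $N$. Then $(S)$ has a solution of norm at most $2^{\operatorname{poly}(N)}(1+L)$, and Theorem 3.3 holds with*

$$k^*=2^{\operatorname{poly}(N)}(1+L)^2 .$$

*The polynomials in the exponents do not depend on the problem.*

**Proof.** Symmetric Gaussian elimination gives a rational $D$ of polynomial size. So $\kappa\le2^{\operatorname{poly}(N)}$ by Proposition 3.1.

By (3.2), $\mathcal G$ is the projection of a finite union of rational polyhedra, each having a description of polynomial size. A finite optimal value of a rational linear program has polynomial size [19, Chapter 10]. Hence $\|Ex\|$ and $\|Py\|$ are at most $2^{\operatorname{poly}(N)}$ on $\mathcal G$, and $R\le2^{\operatorname{poly}(N)}(1+L)$.

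Let $\xi^*\in\mathcal K$ project onto a solution of $(S)$, and let $\Pi$ be a polyhedron of Theorem 3.1 that contains $\xi^*$. The numbers $R$ and $\tau(\xi^*)$ enter only the right-hand sides of the description

$$\{\xi\in\Pi\mid\tau(\xi)=\tau(\xi^*)\}=\{\xi\mid V\xi\le\omega\}.$$

Thus $V$ is rational of polynomial size, and $\|\omega\|\le2^{\operatorname{poly}(N)}(1+L)$.

By (3.5), $\xi^*$ minimizes the quadratic $p(\xi)=F_0(x,y)$ on this set. Let $I$ be the set of rows active at $\xi^*$. The linear system

$$V\xi\le\omega,\qquad V_I\xi=\omega_I,\qquad\nabla p(\xi)+V_I^T\nu=0$$

then has a solution $(\xi^*,\nu^*)$. Proposition 3.1, applied at the origin, gives a solution $(\xi,\nu)$ of norm at most $2^{\operatorname{poly}(N)}(1+L)$. Since $p$ is quadratic,

$$p(\xi)-p(\xi^*)=\tfrac12\big(\nabla p(\xi)+\nabla p(\xi^*)\big)^T(\xi-\xi^*)=-\tfrac12(\nu+\nu^*)^TV_I(\xi-\xi^*)=0 .$$

As $\tau(\xi)=\tau(\xi^*)$, the $x$-component of $\xi$ solves $(S)$. Finally, $k(\xi)\le2^{\operatorname{poly}(N)}(1+L)^2$, and the proof of Theorem 3.3 applies with this $\xi$. $\square$

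**Corollary 3.1.** *Let $X$ be a finite union of polyhedra, let $(H_1)$ hold, and let $F$ be any polynomial of degree at most two. If the optimal value of $(S)$ is finite, all conclusions of Theorem 3.3 hold. If the data are rational with encoding length $N$, one can take $k^*=2^{\operatorname{poly}(N)}$.*

**Proof.** Take $E=0$, $P=I$, $Q=0$, and let $h$ be the part of $F$ that has degree two in $y$. Then $(A_1)$–$(A_3)$ hold. In the rational case, the bounded set $W$ is the projection of a finite union of rational polyhedra of polynomial size. It lies in a ball of radius $2^{\operatorname{poly}(N)}$, so we can take $L\le2^{\operatorname{poly}(N)}$ in Theorem 3.4. $\square$

## 4. Sharpness of the assumptions

A monomial has *bidegree* $(i,j)$ if its degree is $i$ in $x$ and $j$ in $y$. Let

$$\mathcal A=\{(1,0),(2,0),(3,0),(1,1)\}\cup\{(0,j)\mid j\ge0\}.$$

**Theorem 4.1.** *For a set $\mathcal B$ of bidegrees, the following assertions are equivalent.*

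1. *In all dimensions, $(S)$ has a solution whenever $X$ is a polyhedron, the follower is linear, $(H_1)$ holds, the optimal value is finite, and $F$ is a linear combination of monomials with bidegrees in $\mathcal B$.*
2. *$\mathcal B\subset\mathcal A$.*

**Proof.** If $\mathcal B\subset\mathcal A$, Theorem 3.2 applies by Remark 2.1(1), since polynomials in $y$ are Lipschitz on $Z$.

Conversely, let $(i,j)\in\mathcal B\setminus\mathcal A$. Then $(i,j)$ dominates, componentwise, one of the pairs $(4,0)$, $(2,1)$, $(1,2)$. Take $Y(x)=[0,1]$ and $f=0$, and consider the corresponding row of the table. The first row is the classical quartic counterexample to the Frank–Wolfe theorem.

| Pair | $X$ | $F(x,y)$ | $v(x)$ |
|---|---|---|---|
| $(4,0)$ | $\mathbb R^2_+$ | $x_1^2+(1-x_1x_2)^2$ | $x_1^2+(1-x_1x_2)^2$ |
| $(2,1)$ | $\mathbb R^2_+$ | $yx_1^2+(1-y)(1-x_1x_2)$ | $\max\{x_1^2,\,1-x_1x_2\}$ |
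| $(1,2)$ | $[1,+\infty)$ | $2y-xy^2$ | $1/x$ |

In each case $v>0$ on $X$ and $\inf_Xv=0$. In the first two rows, the infimum is approached along $x=(1/t,t)$ as $t\to+\infty$.

Each monomial of $F$ has bidegree dominated by the pair in its row, and hence by $(i,j)$. Add a leader's variable $x_0$ and a follower's variable $y_0$, both constrained to equal $1$. Multiply each monomial by powers of $x_0$ and $y_0$ so that its bidegree becomes $(i,j)$. The resulting problem satisfies the hypotheses in (1) and has no solution. $\square$

The remaining examples concern the other hypotheses and the form of the penalty.

**Example 4.1.** *The Lipschitz condition in $(A_3)$ cannot be replaced by a Hölder condition.* Let $0<\theta<1$, $X=[1,+\infty)$, $Y(x)=[0,1]$, $f=0$ and $F=y^\theta-\theta xy$. Then

$$v(x)=(1-\theta)\,x^{-\theta/(1-\theta)},$$

and the infimum $0$ is not attained.

**Example 4.2.** *In Corollary 3.1, compactness of each $Y(x)$ cannot replace the uniform bound in $(H_1)$.* Let $X=\mathbb R^2_+$, $Y(x)=[0,1+x_1]\times[0,1+x_2]$, $f=0$ and

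$$F=x_1^2+1-x_1x_2+y_1y_2-y_1-y_2 .$$

The function $F(x,\cdot)$ is affine in each coordinate, so its maximum is reached at a corner of $Y(x)$. This gives

$$v(x)=x_1^2+\max\{1-x_1x_2,\,0\}.$$

Again the infimum $0$ is not attained.

**Example 4.3.** *An arbitrary bilinear term cannot be added to $f$.* This is well known; see, for instance, [18, Section 1.2]. With $X=Y(x)=[0,1]$, $f=xy$ and $F=x+y$, we have $v(0)=1$ and $v(x)=x$ for $x>0$. There is no solution.

**Example 4.4.** *The threshold in the last assertion of Theorem 3.3 does depend on the solution.* Let $X=\mathbb R_+$, $Y(x)=[0,1]$, $f=y$ and $F=xy$. Then $v=0$ and $v_k(x)=\max\{0,x-k\}$. The solution set of $(S)$ is $\mathbb R_+$, while that of $(S_k)$ is $[0,k]$.

**Example 4.5.** *For a quadratic follower, the square-root term cannot be omitted.* Let $X=[-1,1]$, $Y(x)=[0,1]$, $f=y^2/2$ and $F=x^2+(x+1)y$. Then $v(x)=x^2$. With $\psi(t)=t$ and $k\ge2$, one would have

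$$v_k(x)=x^2+\frac{(x+1)^2}{2k}.$$

Its minimizer $-1/(2k+1)$ never solves $(S)$.

## References

[1] A. Aboussoror, A. Mansouri, Weak linear bilevel programming problems: existence of solutions via a penalty method, J. Math. Anal. Appl. 304 (2005) 399–408.

[2] A. Aboussoror, A. Mansouri, Existence of solutions to weak nonlinear bilevel problems via MinSup and d.c. problems, RAIRO Oper. Res. 42 (2008) 87–103.

[3] G. Anandalingam, D.J. White, A solution method for the linear static Stackelberg problem using penalty functions, IEEE Trans. Automat. Control 35 (1990) 1170–1173.

[4] V.G. Andronov, E.G. Belousov, V.M. Shironin, On solvability of the problem of polynomial programming (in Russian), Izv. Akad. Nauk SSSR Tekhn. Kibernet. 4 (1982) 194–197.

[5] A. Auslender, M. Teboulle, Asymptotic Cones and Functions in Optimization and Variational Inequalities, Springer, New York, 2003.

[6] E.G. Belousov, D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002) 37–48.

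[7] C. Buchheim, Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations, Oper. Res. Lett. 51 (2023) 618–622.

[8] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, Math. Programming 34 (1986) 251–264.

[9] S. Dempe, G. Luo, S. Franke, Pessimistic bilevel linear optimization, Preprint 2016-05, TU Bergakademie Freiberg, 2016.

[10] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

[11] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[12] E.M. Kalmoun, On local minimizers of the gap penalty for generalized bilevel programs, arXiv:2612.32369, 2026.

[13] D. Klatte, On a Frank–Wolfe type theorem in cubic optimization, Optimization 68 (2019) 539–547.

[14] J.H. Lee, X. Li, T.-S. Pham, An extension of the Frank–Wolfe theorem, arXiv:2612.08692, 2026.

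[15] R. Lucchetti, F. Mignanego, G. Pieri, Existence theorems of equilibrium points in Stackelberg games with constraints, Optimization 18 (1987) 857–866.

[16] Z.-Q. Luo, S. Zhang, On extensions of the Frank–Wolfe theorems, Comput. Optim. Appl. 13 (1999) 87–110.

[17] J. Parra, D. Salas, Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming, arXiv:2611.27717, 2026.

[18] D. Salas, Introduction to bilevel optimization: a perspective from variational analysis, arXiv:2511.05793, 2025.

[19] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[20] S.A. Vavasis, Quadratic programming is in NP, Inform. Process. Lett. 36 (1990) 73–77.

[21] J.J. Ye, D.L. Zhu, Q.J. Zhu, Exact penalization and necessary optimality conditions for generalized bilevel programming problems, SIAM J. Optim. 7 (1997) 481–507.

[22] Y. Zheng, Z. Wan, K. Sun, T. Zhang, An exact penalty method for weak linear bilevel programming problem, J. Appl. Math. Comput. 42 (2013) 41–49.
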